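# The optimal value of quadratic programs under infinitely many linear constraints on Hilbert spaces: a sharp Sard theorem for the directional derivative formula

Claude

*Autonomous unpublished manuscript*

**Keywords.** Quadratic programming, Hilbert spaces, Legendre form, Morse index, optimal value function, directional derivative, Sard's theorem.

**Abstract.** We study the min–max formula for the directional derivative of the optimal value of a nonconvex quadratic program with arbitrarily many linear constraints on a Hilbert space. We assume the Legendre property, Slater's condition and positivity of the quadratic form on the recession cone, but no stability of solutions. In every affine $p$-parameter family with Morse index at most $\kappa\ge1$, the formula holds outside a set of zero $(p-1+\kappa/2)$-dimensional Hausdorff measure. In particular it holds almost everywhere if $\kappa\le2$. This is sharp. For $\kappa=1,2$ the derivative can fail to exist on sets of dimension arbitrarily close to the bound. For $\kappa=3$ the formula can fail throughout an interval, on which the optimal value can be any Lipschitz function up to a constant. For pointwise bounds in $L^2$, one further constraint with variable right-hand side, and a Hessian equal to the identity plus rank $k\le3$, the sharp exponent is $k/3$; for $k=4$ the formula can fail on an interval.

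## 1. Introduction

Fix a real Hilbert space $H$, a nonempty closed convex set $K\subset H$ and a compact metric space $I$. Write $\mathcal S(H)$ for the bounded self-adjoint operators on $H$, and put
$$\Omega=\mathcal S(H)\times H\times C(I;H)\times C(I).$$
To each $\omega=(T,c,a,\alpha)\in\Omega$ we attach the problem
$$\begin{cases}\min\ f(x,\omega):=\frac12\langle x,Tx\rangle+\langle c,x\rangle\\ \text{s.t. } x\in K,\quad g_i(x,\omega):=\langle a_i,x\rangle+\alpha_i\le0\quad(i\in I).\end{cases}\tag{$QP_\omega$}$$
The set $K$ carries any number of unperturbed linear constraints, such as a state equation or pointwise bounds. We denote the feasible set, the solution set and the optimal value by $F(\omega)$, $\operatorname{Sol}(\omega)$ and $\varphi(\omega)$.

For a finite positive measure $\lambda$ on $I$, the Lagrangian is
$$L(x,\lambda,\omega)=f(x,\omega)+\int_I g_i(x,\omega)\,d\lambda(i).$$
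It is linear in $\omega$, so $D_\omega L(x,\lambda,\omega)d=L(x,\lambda,d)$. For $x\in F(\omega)$, the multiplier set $\Lambda(x,\omega)$ consists of those $\lambda$ for which
$$\int_I g_i(x,\omega)\,d\lambda(i)=0,\qquad \langle\nabla_xL(x,\lambda,\omega),z-x\rangle\ge0\quad(z\in K).$$

We call $\omega$ *regular* if the following conditions hold.

- **(R1)** $\langle x,Tx\rangle$ is a Legendre form: it is weakly lower semicontinuous, and $x_n\rightharpoonup x$ together with $\langle x_n,Tx_n\rangle\to\langle x,Tx\rangle$ implies $x_n\to x$.
- **(R2)** Some $\bar x\in K$ satisfies $g_i(\bar x,\omega)<0$ for all $i\in I$.
- **(R3)** $\langle v,Tv\rangle>0$ for every nonzero $v$ in the recession cone of $F(\omega)$.

The *Morse index* $\operatorname{ind}T$ is the largest dimension of a subspace on which $T$ is negative definite. It is finite under (R1). Our subject is the formula
$$\varphi'(\omega;d)=\inf_{x\in\operatorname{Sol}(\omega)}\ \max_{\lambda\in\Lambda(x,\omega)}D_\omega L(x,\lambda,\omega)d,\tag{F}$$
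which includes the assertion that the derivative exists in the sense of Hadamard.

For $K=H$ and finite $I$, Dong, Huyen and Thang [6], following Tam [18], obtain (F) at a regular $\omega$ under the further assumption
$$\liminf_{n\to\infty}t_n^{-1}\langle x_n-x_0,T(x_n-x_0)\rangle\ge0,\tag{A}$$
where $t_n\downarrow0$ and $x_n\in\operatorname{Sol}(\omega+t_nd)$ tends to $x_0$. In nonlinear programming, (F) is known under convexity or suitable stability of solutions [5, Section 4.3], under a constant rank condition [11], and when multipliers are unique [2, 8, 12]. It can fail at individual parameters [9]. Generic uniqueness of multipliers has been proved in finite dimensions for sufficiently smooth data [16] and for semialgebraic data [7]; see [3] for a related Sard theorem applied to semi-infinite programs. These results do not cover a general feasible set cut out by infinitely many linear inequalities, which need be neither smooth nor semialgebraic.

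This paper determines how often (F) can fail when (A) is dropped and nothing is assumed about the geometry of the constraints. The answer depends on the Morse index. For regular problems in an affine family with $p$ parameters, it is as follows.

| Morse index | Where (F) can fail |
|---|---|
| $0$ | nowhere (the classical convex case) |
| $1$ | on an $\mathcal H^{p-1/2}$-null set, of dimension arbitrarily close to $p-\frac12$ |
| $2$ | on a Lebesgue null set, of dimension arbitrarily close to $p$ |
| $\ge3$ | on an open set |

Here $\mathcal H^b$ denotes Hausdorff measure. For one parameter and index at most $\kappa$, we identify the exceptional sets up to countable unions: they are the sets of critical values of $C^{1,1}$ functions on $\mathbb R^\kappa$. We also show that the failure occurs under simple bounds in $L^2$, and we extend the underlying theorem on multipliers to $C^2$ programs.

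Section 2 collects the lemmas. Section 3 contains the theorems and the examples proving their sharpness. Section 4 concludes.

## 2. Lemmas

The first lemma is the estimate of Gauvin–Dubeau [8] and Lempio–Maurer [12]. We include a proof for the present setting.

**Lemma 2.1.** *Let $\omega$ be regular. Then $\operatorname{Sol}(\omega)\ne\emptyset$, and every solution has a multiplier. If $t_n\downarrow0$ and $d_n\to d$ in $\Omega$, then all limit points in $[-\infty,\infty]$ of $(\varphi(\omega+t_nd_n)-\varphi(\omega))/t_n$ lie between*
$$\inf_{x\in\operatorname{Sol}(\omega)}\min_{\lambda\in\Lambda(x,\omega)}L(x,\lambda,d)\quad\text{and}\quad\inf_{x\in\operatorname{Sol}(\omega)}\max_{\lambda\in\Lambda(x,\omega)}L(x,\lambda,d).$$

*Proof. Compactness.* Let $\omega_n\to\omega$ and $x_n\in F(\omega_n)$, with $f(x_n,\omega_n)$ bounded above. Suppose $\|x_n\|\to\infty$. A subsequence of $v_n=x_n/\|x_n\|$ converges weakly to a recession direction $v$ of $F(\omega)$, and $\limsup\langle v_n,Tv_n\rangle\le0$. By (R1) and (R3), $v=0$ and $v_n\to0$ strongly, which is absurd. So such sequences are bounded.

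Legendre forms are the sums of a coercive form and a form of finite rank [5, Proposition 3.79]. Hence (R1), like (R2), persists near $\omega$. Nearby problems therefore have solutions, and these are uniformly bounded. Convex combinations with $\bar x$ show that $\limsup\varphi(\omega_n)\le\varphi(\omega)$. Thus a weak limit $x$ of points $x_n\in\operatorname{Sol}(\omega_n)$ belongs to $\operatorname{Sol}(\omega)$, and $\langle x_n,Tx_n\rangle\to\langle x,Tx\rangle$. By (R1) the convergence is strong.

*Duality.* Fix $x\in\operatorname{Sol}(\omega)$. Consider the infimum of
$$f(x,d)+\beta\langle Tx+c,z-x\rangle\tag{1}$$
over $\beta>0$ and $z\in K$ such that
$$\beta g_i(z,\omega)+g_i(x,d)<0\qquad(i\in I).\tag{2}$$
This is a convex problem in $(\beta,\beta(z-x))$, and it is strictly feasible by (R2). Its dual function equals $L(x,\lambda,d)$ on $\Lambda(x,\omega)$ and $-\infty$ elsewhere. A strictly feasible convex problem with finite value has no duality gap, and its dual value is attained [13, Section 8.6]. For $d=0$ the value is $0$, by optimality of $x$. Hence $\Lambda(x,\omega)\neq\emptyset$, and for every $d$ the infimum equals $\max_{\lambda\in\Lambda(x,\omega)}L(x,\lambda,d)$.

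*The estimates.* Suppose that $\omega_n\to\omega$, $(\omega_n'-\omega_n)/t_n\to d$, and $F(\omega_n)\ni x_n\to x$. For $(\beta,z)$ as in (2), put $y_n=x_n+t_n\beta(z-x_n)$. Uniformly in $i$,
$$g_i(y_n,\omega_n')\le t_n\big[\beta g_i(z,\omega)+g_i(x,d)+o(1)\big].$$
So $y_n\in F(\omega'_n)$ for large $n$. Moreover, $(f(y_n,\omega_n')-f(x_n,\omega_n))/t_n$ tends to (1).

Taking $\omega_n=\omega$ and $x_n=x$ gives the upper estimate. For the lower one, take $\omega_n=\omega+t_nd_n$, $\omega_n'=\omega$, the direction $-d$, and a convergent subsequence of solutions $x_n$. □

The next proof adapts the density argument used for borderline cases of Sard's theorem [4, 14, 15].

**Lemma 2.2.** *Let $n\ge0$ and $\kappa,r\ge1$. Let $D\subset\mathbb R^n\times\mathbb R^\kappa$ be compact, and let $\gamma:D\to\mathbb R^r$ satisfy*
$$|\gamma(u,s)-\gamma(u',s')|\le C\big(|u-u'|+|s-s'|^2\big).$$
*Then the image of $D$ under $(u,s)\mapsto(u,\gamma(u,s))$ is $\mathcal H^{n+\kappa/2}$-null.*

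*Proof.* Put $b=n+\kappa/2$ and fix an integer $N\geq2$. The constants $C_1,C_2$ below do not depend on $N$ or $\delta$.

Tile the space by closed boxes with $u$-sides $\delta^2$ and $s$-sides $\delta$. Each box has volume $\delta^{2b}$, and the part of $D$ in it has an image of diameter at most $C_1\delta^2$. Cut each box into cells with sides $\delta^2/N^2$ and $\delta/N$. Call the box *full* if all its cells meet $D$.

Let $U_\delta$ be the union of the boxes meeting $D$. Compactness gives $|U_\delta\setminus D|\to0$ as $\delta\to0$. The boxes of $U_\delta$ that are not full have total volume at most $N^{2b}|U_\delta\setminus D|$. Their contribution to the sum of $b$-th powers of image diameters therefore tends to zero.

Cut a full box into $N^n$ slabs with $u$-sides $\delta^2/N$ and $s$-sides $\delta$. Each slab is an $N\times\dots\times N$ array of cells. Any two of its cells are joined by a chain of at most $N$ successively touching cells, all meeting $D$. Each step changes the image by $O(\delta^2/N^2)$, so the image of a slab has diameter at most $C_2\delta^2/N$. A full box thus contributes at most
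$$N^n(C_2\delta^2/N)^b=C_2^bN^{-\kappa/2}\delta^{2b}.$$
Letting $\delta\to0$ bounds the $\mathcal H^b$-measure of the image by a constant times $N^{-\kappa/2}|D|$. Now let $N\to\infty$. □

Call $E\subset\mathbb R^p$ *$\kappa$-critical* if $E=\gamma(\Gamma)$, where $\Gamma\subset\mathbb R^\kappa$ is nonempty and compact and
$$|\gamma(s)-\gamma(s')|\le C|s-s'|^2\qquad(s,s'\in\Gamma).$$
Dilating $\Gamma$ makes $C$ as small as we wish. By Whitney's extension theorem [17, Chapter VI], these are exactly the images of compact sets on which the derivative of a $C^{1,1}$ map $\mathbb R^\kappa\to\mathbb R^p$ vanishes.

For an affinely independent tuple $q=(q_0,\dots,q_r)$ in $\mathbb R^p$ with $r\geq1$, let $V(q)$ be the span of the vectors $q_j-q_0$, and put
$$\rho(q)=\min_{z\in V(q),\,|z|=1}\ \max_j|(q_j-q_0)\cdot z|.$$
The function $\rho$ is positive and continuous on such tuples. Without the variable $s$, the following argument is the usual one for singular sets of convex functions [1].

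**Lemma 2.3.** *Let $W\subset\mathbb R^p\times\mathbb R^\kappa\times\mathbb R$, where $\kappa\geq1$. Suppose that any two points $(\theta,s,v)$ and $(\theta',s',v')$ of $W$ satisfy*
$$v'-v\ge q_j\cdot(\theta'-\theta)-\tfrac14\rho(q)|\theta'-\theta|-C|s'-s|^2\qquad(j=0,\dots,r).\tag{3}$$
*Then the projection of $W$ to $\mathbb R^p$ is $\mathcal H^{p-r+\kappa/2}$-null. If $r=p$, it is covered by countably many $\kappa$-critical sets.*

*Proof.* Write $\Delta$ for differences, and let $P$ be the orthogonal projection onto $V(q)$. Add (3) for $j$ to (3) for $0$ with the points exchanged. By symmetry,
$$|(q_j-q_0)\cdot\Delta\theta|\le\tfrac12\rho(q)|\Delta\theta|+2C|\Delta s|^2.$$
The maximum over $j$ of the left side is at least $\rho(q)|P\Delta\theta|$. Therefore
$$|P\Delta\theta|\le|\Delta\theta-P\Delta\theta|+\frac{4C}{\rho(q)}|\Delta s|^2.$$
On the closure of any bounded part of $W$, this makes $P\theta$ a function of $(\theta-P\theta,s)$ of the kind in Lemma 2.2. Both claims follow. □

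The next construction goes back to Whitney [19].

**Lemma 2.4.** *If $1\leq\kappa\le2r$, then $\mathbb R^r$ contains $\kappa$-critical sets of Hausdorff dimension less than, and arbitrarily close to, $\kappa/2$. If $\kappa>2r$, then $[0,1]^r$ is $\kappa$-critical.*

*Proof.* The cube $[0,1]^\kappa$ contains $N^\kappa$ cubes of side $1/(2N)$ at mutual distances at least $1/(2N)$. The cube $[0,1]^r$ is tiled by $(2N)^{2r}$ cubes of side $(2N)^{-2}$. Select and number $n=\min\{N^\kappa,(2N)^{2r}\}$ cubes from each family. Let $\Gamma$ and $E$ be the resulting self-similar sets, and let $\gamma:\Gamma\to E$ preserve addresses.

If two addresses first differ at place $j+1$, then $|\Delta s|\ge(2N)^{-j-1}$ and $|\Delta\gamma|\le\sqrt r\,(2N)^{-2j}$. So $E$ is $\kappa$-critical. By the open set condition its dimension is $\log n/(2\log 2N)$. For $\kappa\le2r$ this increases to $\kappa/2$ as $N\to\infty$. For $\kappa>2r$ and $N\ge4^r$, we have $E=[0,1]^r$. □

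The last lemma is a variant of Zahorski's construction [20].

**Lemma 2.5.** *Let $E\subset\mathbb R$ be compact. Let $Z\subset E$ be a Lebesgue null set, each point of which is a limit from the right of other points of $E$. There is a 1-Lipschitz function $\psi$ with $\psi(0)=0$ such that, for every $t\in Z$, the quotient $(\psi(t')-\psi(t))/(t'-t)$ has no limit as $E\ni t'\downarrow t$.*

*Proof.* We choose bounded open sets $G_1\supset G_2\supset\dots\supset Z$ such that every component $(a,b)$ of $G_j$ satisfies
$$b\in E,\qquad \int_{G_{j+1}\cap(a,b)}\frac{d\tau}{b-\tau}\le\frac14.$$
The integral condition can be met because $Z$ is null. To meet the first condition, discard the components missing $Z$ and replace each remaining $(a,b)$ by $(a,\sup(E\cap(a,b)))$. No point of $Z$ is lost.

It follows that $|G_{j+1}\cap(t,b)|\le(b-t)/4$ for $a\le t<b$. In particular $|G_j|\to0$. Define $\psi'=(-1)^j$ on $G_j\setminus G_{j+1}$, and $\psi'=0$ elsewhere. For $t\in Z$, let $b_j$ be the right endpoint of its component in $G_j$. Then $E\ni b_j\downarrow t$ and
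$$(-1)^j\,\frac{\psi(b_j)-\psi(t)}{b_j-t}\ge\frac12.\qquad\square$$

## 3. Main results

Fix $\omega_0,d_1,\dots,d_p\in\Omega$, and consider the affine family
$$\omega(\theta)=\omega_0+\theta_1d_1+\dots+\theta_pd_p,\qquad\theta\in\mathbb R^p.$$
All components of $\omega$, including the operator $T(\theta)$, may vary. For $x\in F(\omega(\theta))$, define the convex set of *shadow prices*
$$Q(x,\theta)=\big\{(L(x,\lambda,d_l))_{l=1}^p:\lambda\in\Lambda(x,\omega(\theta))\big\}\subset\mathbb R^p.$$
Our first theorem needs no regularity and concerns all stationary points.

**Theorem 3.1.** *Let $\kappa\ge1$ and $1\le r\le p$. Let $Z_r$ be the set of $\theta$ such that $\operatorname{ind}T(\theta)\le\kappa$ and $\dim Q(x,\theta)\ge r$ for some $x\in F(\omega(\theta))$. Then*
$$\mathcal H^{p-r+\kappa/2}(Z_r)=0.$$
*Moreover, $Z_p$ is covered by countably many $\kappa$-critical sets.*

*Proof.* We divide the pairs $(x,\theta)$ in the definition of $Z_r$ into countably many classes, to each of which Lemma 2.3 applies.

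*Step 1: comparison of two pairs.* Let $\lambda\in\Lambda(x,\omega(\theta))$ and $x'\in F(\omega(\theta'))$. Put $\Delta x=x'-x$ and $\Delta\theta=\theta'-\theta$. Feasibility gives $f(x',\omega(\theta'))\ge L(x',\lambda,\omega(\theta'))$. Expanding $L$ and using the definition of a multiplier, we obtain
$$f(x',\omega(\theta'))-f(x,\omega(\theta))\ge\sum_l\Delta\theta_l\,L(x',\lambda,d_l)+\tfrac12\langle\Delta x,T(\theta)\Delta x\rangle.\tag{4}$$

*Step 2: reduction to $\kappa$ variables.* Fix $k\le\kappa$ and $\theta_0$ with $\operatorname{ind}T(\theta_0)=k$. The negative spectrum of $T(\theta_0)$ consists of $k$ eigenvalues, counted with multiplicity, and is separated from the rest of the spectrum. On a small ball about $\theta_0$, the corresponding Riesz projection $\Pi_\theta$ has rank $k$, is Lipschitz in $\theta$, and satisfies $\|\Pi_\theta-\Pi_{\theta_0}\|\le\frac12$. Wherever the index equals $k$ in this ball, $T(\theta)$ is nonnegative on $\ker\Pi_\theta$. Countably many such balls cover $\{\theta:\operatorname{ind}T(\theta)=k\}$.

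Restrict attention to one value of $k$, one ball, and $\|x\|\le n$ for an integer $n$. Define
$$s=\Pi_{\theta_0}\Pi_\theta x\in\operatorname{ran}\Pi_{\theta_0},$$
and identify this range with a subspace of $\mathbb R^\kappa$. For two pairs,
$$\|\Pi_\theta\Delta x\|\le2\|\Pi_{\theta_0}\Pi_\theta\Delta x\|\le2|\Delta s|+2n\|\Pi_{\theta'}-\Pi_\theta\|.$$
Hence, with a constant $C$ depending only on the class,
$$\tfrac12\langle\Delta x,T(\theta)\Delta x\rangle\ge-C|\Delta s|^2-C|\Delta\theta|^2.\tag{5}$$

*Step 3: freezing the prices.* For each pair choose multipliers $\lambda_0,\dots,\lambda_r$ with affinely independent prices. By continuity of $\rho$, there is an affinely independent rational tuple $q$ such that the price of $\lambda_j$ is within $\varepsilon=\rho(q)/12$ of $q_j$ for every $j$. Subdivide the class according to $q$ and an integer bound for the masses $\lambda_j(I)$.

The vector $(f(x,d_l),g(x,d_l))_{l=1}^p$ belongs to the separable space $(\mathbb R\times C(I))^p$. We may therefore subdivide countably once more, so that this vector and $\theta$ vary as little as we like within each class. We arrange that any two pairs in a class satisfy
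$$\big|(L(x',\lambda_j,d_l))_l-q_j\big|\le2\varepsilon,\qquad C|\Delta\theta|\le\varepsilon,$$
where the $\lambda_j$ are the multipliers chosen at $(x,\theta)$.

Now (4) and (5) give (3) with $v=f(x,\omega(\theta))$. Lemma 2.3 completes the proof. □

**Theorem 3.2.** *Let $\kappa\ge1$. For every affine family there is a set $Z\subset\mathbb R^p$ with*
$$\mathcal H^{p-1+\kappa/2}(Z)=0$$
*and the following property. If $\theta\notin Z$, $\omega(\theta)$ is regular and $\operatorname{ind}T(\theta)\le\kappa$, then (F) holds at $\omega(\theta)$ for all $d\in\operatorname{span}\{d_1,\dots,d_p\}$.*

*For $\kappa\le2$, the set $Z$ is Lebesgue null. For $p=1$, it is covered by countably many $\kappa$-critical sets.*

*Proof.* Take $Z=Z_1$. For $\theta$ as in the statement, $Q(x,\theta)$ is a singleton at every solution $x$. The two bounds of Lemma 2.1 therefore coincide for the stated directions. □

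We turn to the converse. It suffices to use one fixed objective in finite dimensions and to move only the right-hand sides.

**Theorem 3.3.** *Let $E\subset\mathbb R^p$ be $\kappa$-critical, and let $\psi:\mathbb R^p\to\mathbb R$ be $\ell$-Lipschitz. There is an affine family of regular problems with*
$$H=K=\mathbb R^\kappa\times\mathbb R,\qquad f(\sigma,z)=z^2-|\sigma|^2,$$
*in which only $\alpha$ depends on $\theta$, and there is a constant $R$, such that for every $\theta\in E$:*

(i) *$\varphi(\omega(\theta))=R+\psi(\theta)$;*

(ii) *at every solution $x$, the set $Q(x,\theta)$ contains the ball $\{|q|\le\ell+1\}$.*

*Proof. Construction.* Write $E=\gamma(\Gamma)$ with $(2\ell+1)|\Delta\gamma|\le\frac12|\Delta s|^2$. For $s\in\Gamma$ put
$$z(s)=\big(R+|s|^2+\psi(\gamma(s))\big)^{1/2},\qquad x(s)=(s,z(s)).$$
Choose $R$ so large that $z\ge1$ and $z$ is $\frac12$-Lipschitz on $\Gamma$. Then
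$$f(x(s))=R+\psi(\gamma(s)),\qquad f(x(s')-x(s))\le-\tfrac34|s'-s|^2.\tag{6}$$
Let $M=2\max_\Gamma|s|+\ell+2$, and define
$$\mathcal C=\{(\sigma,z,\eta):z\ge M(|\sigma|+|\eta|)\},\qquad B=\operatorname{conv}\{(x(s),\gamma(s)):s\in\Gamma\}+\mathcal C.$$
The set $B$ is closed and convex. Let $I$ be the set of unit vectors in the polar cone of $\mathcal C$, and put
$$g_i(x,\omega(\theta))=i\cdot(x,\theta)-\max_{s\in\Gamma}\,i\cdot(x(s),\gamma(s)).$$
Then $F(\omega(\theta))=\{x:(x,\theta)\in B\}$. Each such section contains an interior point of $B$, which gives (R2). Its recession cone is $\{z\ge M|\sigma|\}$, which gives (R3). Condition (R1) is automatic in finite dimensions.

For $\hat x\in\operatorname{conv}x(\Gamma)$ and $(v,\eta)=(\sigma,z,\eta)\in\mathcal C$, the choice of $M$ gives
$$\nabla f(\hat x)\cdot v\ge z+(\ell+1)|\eta|,\qquad f(v)\ge0.\tag{7}$$

*Proof of (i).* Let $(\hat x,\hat\theta)=\sum_jt_j(x(s_j),\gamma(s_j))$ be a convex combination, and put $V=\sum_{j,k}t_jt_k|s_j-s_k|^2$. By (6),
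$$\begin{aligned}f(\hat x)&=\sum_jt_jf(x(s_j))-\frac12\sum_{j,k}t_jt_kf(x(s_j)-x(s_k))\\&\ge R+\psi(\hat\theta)-\ell\sum_{j,k}t_jt_k|\gamma(s_j)-\gamma(s_k)|+\tfrac38V\\&\ge R+\psi(\hat\theta)+\tfrac18V.\end{aligned}$$
By (7), a general point $(x,\theta)=(\hat x,\hat\theta)+(\sigma,z,\eta)$ of $B$ then satisfies
$$f(x)\ge R+\psi(\theta)+\tfrac18V+z.$$
This proves (i). It also shows that, for $\theta\in E$, the solutions are exactly the points $x(s)$ with $\gamma(s)=\theta$.

*Proof of (ii).* Let $x=x(s)$ be such a solution. For $s'\in\Gamma$, (6) yields
$$\nabla f(x)\cdot(x(s')-x)\ge-\ell|\Delta\gamma|+\tfrac34|\Delta s|^2\ge(\ell+1)|\Delta\gamma|.$$
By convexity and (7),
$$\nabla f(x)\cdot(x'-x)\ge(\ell+1)|\theta'-\theta|\qquad\text{for all }(x',\theta')\in B.$$
So for $|q|\le\ell+1$, the nonzero vector $w=(-\nabla f(x),q)$ is an outer normal to $B$ at $(x,\theta)$. The point mass of size $|w|$ at $w/|w|\in I$ is a multiplier with price $q$. □

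**Corollary 3.1.** *Each of the following occurs in a family of regular problems of index $\kappa$ in which only the right-hand sides vary.*

(a) *If $\kappa\ge2p+1$, the optimal value on $[0,1]^p$ is any prescribed Lipschitz function up to a constant, and (F) fails at every interior point in every nonzero parameter direction.*

(b) *If $p=1$, formula (F) fails at every non-isolated point of any prescribed $\kappa$-critical set.*

(c) *If $\kappa\in\{1,2\}$, a directional derivative fails to exist on a set of dimension arbitrarily close to $p-1+\kappa/2$. If $\kappa\ge3$, formula (F) fails on an open set.*

(d) *The set $Z_r$ has dimension arbitrarily close to $p-r+\kappa/2$ if $\kappa\le2r$, and has interior points if $\kappa>2r$.*

*Proof.* In Theorem 3.3, the right side of (F) at $\theta\in E$ in a parameter direction $e$ is at least $(\ell+1)|e|$. The difference quotients along $E$ are at most $\ell|e|$. This proves (b) and, with Lemma 2.4, also (a).

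For (c), first let $p=1$. If $\kappa\geq3$, use (a). If $\kappa\le2$, take the null set $E$ from Lemma 2.4 and $\psi$ from Lemma 2.5. Only countably many points of $E$ are isolated from the right, so omitting them does not change the dimension.

For (d) with $p=r$, combine Lemma 2.4 with Theorem 3.3(ii). Larger $p$ is obtained in both (c) and (d) by adding parameters on which the data do not depend. □

**Remark 3.1.** Theorem 3.2 cannot be obtained by showing that (A) holds almost everywhere. Choose a continuous function $s$ on $[0,1]$ with
$$\limsup_{t\downarrow0}|s(\theta+t)-s(\theta)|^2/t>0\qquad(0<\theta<1);$$
a Baire-typical function has this property. Build $B$ as above, with $M=2$, from the points $(x(\theta),\theta)$, where
$$x(\theta)=\big(s(\theta),\sqrt{1+s(\theta)^2+\theta^2}\big).$$
By strict convexity of $\sqrt{1+\sigma^2+\theta^2}$, the point $x(\theta)$ is the only solution. For some $\varepsilon>0$,
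$$f(x(\theta+t)-x(\theta))\le-\varepsilon|s(\theta+t)-s(\theta)|^2+t^2.$$
Thus (A) fails at every $\theta\in(0,1)$, although the index is one.

The next theorem shows that failure of (F) does not require a specially shaped convex set. Let $H=L^2(\nu)$ and $K=\{x:l\le x\le u\text{ a.e.}\}\neq\emptyset$, where the measurable bounds may be infinite. Consider
$$\min\Big\{\tfrac12\|x\|^2+\tfrac12\langle x,Sx\rangle+\langle c,x\rangle:\ x\in K,\ \langle a,x\rangle\le\theta\Big\},\tag{8}$$
where $\theta\in\mathbb R$ and $S$ is self-adjoint of rank at most $k$.

**Theorem 3.4.** *For problems of the form (8), the following statements hold.*

(a) *If $1\leq k\le3$, then (F) holds in both parameter directions at all regular $\theta$ outside an $\mathcal H^{k/3}$-null set.*

(b) *For $1\leq k\le3$, formula (F) can fail on a set of regular parameters of dimension arbitrarily close to $k/3$. For $k=4$, it can fail on an interval of regular parameters.*

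(c) *For $k=1$, the right derivative can fail to exist on a set of regular parameters of dimension arbitrarily close to $1/3$.*

*Proof. (a)* By Lemma 2.1, it suffices to estimate the set of $\theta$ at which some feasible $x$ has two multipliers. One of these is positive, so $\theta=\langle a,x\rangle$.

Write $Sx=y(x)\cdot b$, with $b\in H^k$ and $y(x)\in\mathbb R^k$. After a countable decomposition, we may assume that $y(x)\in[-n,n]^k$ and that the multiplier set contains a fixed interval $[\lambda_0-\varepsilon,\lambda_0+\varepsilon]$. Put $\zeta_y=-c-\lambda_0a-y\cdot b$. Then $x$ is the pointwise projection onto $[l,u]$ of both $\zeta_{y(x)}+\varepsilon a$ and $\zeta_{y(x)}-\varepsilon a$. So almost everywhere on $\{a\ne0,\ l<u\}$, either
$$x=l,\quad \zeta_{y(x)}\le l-\varepsilon|a|,\qquad\text{or}\qquad x=u,\quad \zeta_{y(x)}\ge u+\varepsilon|a|.$$

Cut $[-n,n]^k$ into cubes of side $\delta$, and let $y(x),y(x')$ lie in one cube $U$. At almost every point $\tau$ where $a(x-x')\ne0$, opposite alternatives hold for $x$ and $x'$. Hence the hyperplane $\{y:\zeta_y(\tau)=l(\tau)\}$ meets $U$, and at $\tau$
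$$|x-x'|+2\varepsilon|a|\le\sqrt k\,\delta|b|.$$
Put $D_\delta=\{0<2\varepsilon|a|\le\sqrt k\,\delta|b|\}$. Let $m(U)$ be the integral of $|b|^2$ over those $\tau\in D_\delta$ whose hyperplane meets $U$. We obtain
$$|\theta-\theta'|\le C\delta^2m(U).$$

A hyperplane meets $O(\delta^{1-k})$ cubes. Thus $\sum_Um(U)\le C\delta^{1-k}\eta(\delta)$, where $\eta(\delta)=\int_{D_\delta}|b|^2d\nu$ tends to zero by dominated convergence. Hölder's inequality gives
$$\sum_U(\delta^2m(U))^{k/3}\le C(\delta^{3-k}\eta(\delta))^{k/3}(\delta^{-k})^{1-k/3}=C\eta(\delta)^{k/3}\to0.$$
This proves (a).

*A block of rank one.* We allow additive constants in the objective and the constraint, since they only translate $\varphi$ and $\theta$.

Let $E\subset\mathbb R$ be a compact null set with $\min E=0$, whose gaps have lengths $w_j^3$ with $\sum w_j<\infty$. For $e\in E$, let $y_e$ be the sum of $3w_j$ over the gaps to the left of $e$. The set $\Gamma=\{y_e:e\in E\}$ is compact, with convex hull $[0,Y]$, and its gaps $J_j$ have lengths $3w_j$. Let $M_j$ be the closed middle third of $J_j$.

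List the following closed intervals as $I_n$, with weights $\nu_n$:

- $[0,Y]$, with weight $1$;
- for each $j$, both components of $\mathbb R\setminus J_j$, each with weight $w_j$;
- for each $j$, the interval $M_j$, with weight $3w_j$.

The weights are summable. In $H=L^2(\nu)$, let $K=\{x:x_n\in I_n\text{ for all }n\}$. Let $\pi_n(y)$ be the point of $I_n$ nearest to $y$, so that $\pi(y)\in K$. Define
$$\Phi(x,y)=\tfrac12\Big(1+\sum_jw_j\Big)y^2+\beta_1y+\beta_0+\tfrac12\|x\|^2-y\langle\mathbf 1,x\rangle,$$
$$f_0(x)=\min_{y\in\mathbb R}\Phi(x,y),\qquad h(y)=\Phi(\pi(y),y),$$
where $\beta_0,\beta_1$ are chosen so that $h(0)=h'(0)=0$. The function $f_0$ is quadratic, and its Hessian is the identity minus an operator of rank one. For $x\in K$,
$$\Phi(x,y)=h(y)+\tfrac12\|x-\pi(y)\|^2+\sum_n\nu_n\operatorname{dist}(y,I_n)\,|x_n-\pi_n(y)|.\tag{9}$$

The function $h$ is $C^{1,1}$, and almost everywhere
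$$h''=1+\sum_jw_j-\sum_n\nu_n\mathbf 1_{I_n}=\mathbf 1_{\mathbb R\setminus[0,Y]}+\sum_jw_j(\mathbf 1_{J_j}-3\cdot\mathbf 1_{M_j}).$$
Each term of the last sum has zero integral and zero first moment. Integrating twice shows that $h=0$ on $\Gamma$, that $h>0$ elsewhere, and that
$$h(y)\ge w_j^3/8\qquad\text{if }y\in J_j\text{ and }\operatorname{dist}(y,\Gamma)\ge w_j/2.\tag{10}$$
By (9), $f_0\ge0$ on $K$, and its zeros there are exactly the points $\pi(y_e)$. At such a point $\nabla f_0=\pi(y_e)-y_e\mathbf 1$. Since $h$ grows quadratically and $\|\pi(y)\|=O(1+|y|)$, (9) also gives $f_0(x)\ge\varepsilon\|x\|^2-C$ on $K$ for some $\varepsilon>0$. This gives (R3) in all the problems below.

For $x\in K$, let $\xi_j(x)\in[0,1]$ be the relative position in $M_j$ of the corresponding coordinate of $x$. Put $A(x)=\sum_jw_j^3\xi_j(x)$. This is a continuous affine function, and $A(\pi(y_e))=e$ because $E$ is null.

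The gradient of $A$ equals $w_j/3$ at the coordinate $M_j$ and vanishes at the other coordinates. At the coordinate $M_j$, the gradient $\nabla f_0(\pi(y_e))$ has absolute value at least $w_j$. Consequently
$$\langle\nabla f_0(\pi(y_e))+t\nabla A,\ x-\pi(y_e)\rangle\ge0\qquad(x\in K,\ |t|\le1).\tag{11}$$

*(b)* Choose $\varrho>0$ with $\varrho^k<1/8$. For $i=1,\dots,k$, let
$$E_i=\Big\{\sum_{n\ge1,\ n\equiv i\ (\mathrm{mod}\ k)}\epsilon_n\varrho^n:\ \epsilon_n\in\{0,1\}\Big\}.$$
At level $m$ this set has $2^m$ gaps of length $O(\varrho^{km})$, so the cube roots of its gap lengths are summable. Take the direct sum of the $k$ corresponding blocks, and minimize $\sum_i(f_0^{(i)}-A^{(i)})$ subject to $\sum_iA^{(i)}\le\theta$. This has the form (8) and is regular for $\theta>0$.

For $\theta$ in the perfect set $E_*=E_1+\dots+E_k$, the optimal value is $-\theta$. At every solution each $f_0^{(i)}$ vanishes and the constraint is active. By (11), the multiplier set contains $[0,2]$. So (F) predicts the derivative $0$ in direction $+1$, and at least $2$ in direction $-1$. The quotients along $E_*$ equal $-1$ and $1$, respectively. Hence (F) fails at every positive point of $E_*$.

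For $k\le3$, the dimension of $E_*$ is $\log2/\log(1/\varrho)$, which tends to $k/3$ as $\varrho\uparrow8^{-1/k}$. For $k=4$ and $\varrho=1/2$, we have $E_*=[0,1]$.

*(c)* Use one block, with the set $E$ from (b) for $k=1$. Take $\psi$ from Lemma 2.5, applied to all points of $E$ not isolated from the right. Let $\psi_j$ be its increment across the $j$-th gap, and put $\Psi=\frac1{16}\sum_j\psi_j\xi_j$. Then $\Psi$ is continuous and affine, and $\Psi(\pi(y_e))=\psi(e)/16$.

Given $x\in K$, let $y$ minimize $\Phi(x,\cdot)$, and let $y_e$ be a point of $\Gamma$ nearest to $y$. Put
$$D=\sum_jw_j^3|\xi_j(x)-\xi_j(\pi(y_e))|.$$
If $\operatorname{dist}(y,M_j)\ge w_j/2$, then $y$ and $y_e$ lie on the same side of $M_j$, and the $j$-th term of $D$ is bounded by the corresponding term of the sum in (9). At most one $j$ remains, and by (10) its term is at most $8h(y)$. Hence $f_0(x)\ge D/8$.

Also $|A(x)-e|\le D$ and $|\Psi(x)-\psi(e)/16|\le D/16$. Therefore, if $A(x)\le\theta$,
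$$f_0(x)+\Psi(x)-A(x)\ge\frac{\psi(A(x))}{16}-A(x)\ge\frac{\psi(\theta)}{16}-\theta.$$
For $\theta\in E$, equality holds at $x=\pi(y_\theta)$. So the optimal value for the objective $f_0+\Psi-A$ equals $\psi(\theta)/16-\theta$ on $E$. Lemma 2.5 completes the proof. □

Finally, the measure estimate of Theorem 3.1 extends to nonlinear programs if zero eigenvalues are counted together with negative ones.

**Theorem 3.5.** *Let $H$ be separable, and let $\mathcal K$ be a closed convex subset of a Banach space $X$. Let $J:H\times\mathbb R^p\to\mathbb R$ and $G:H\times\mathbb R^p\to X$ be of class $C^2$. For the problem $\min\{J(x,\theta):G(x,\theta)\in\mathcal K\}$, put $\mathcal L=J+\langle\lambda,G\rangle$. Call $\lambda$ a multiplier at a feasible $x$ if it is normal to $\mathcal K$ at $G(x,\theta)$ and $D_x\mathcal L=0$.*

*Let $\kappa\geq1$ and $1\leq r\leq p$. For all $\theta$ outside an $\mathcal H^{p-r+\kappa/2}$-null set, the following holds. If $x$ has a multiplier for which $D^2_{xx}\mathcal L$ is coercive on a closed subspace of codimension at most $\kappa$, then the values of $\nabla_\theta\mathcal L$ over all multipliers at $x$ form a set of dimension less than $r$.*

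*Proof.* Suppose that $(x,\theta)$ has such a multiplier $\lambda$ and that the dimension is at least $r$. There is an operator $P:H\to\mathbb R^\kappa$, taken from a fixed countable dense set, for which $D^2_{xx}\mathcal L+P^*P$ is coercive.

Choose multipliers $\lambda_0,\dots,\lambda_r$ with affinely independent values $\hat q_j$ of $\nabla_\theta\mathcal L$. Contracting them towards $\lambda$ preserves independence and makes the same coercivity hold for each of them. For feasible $(x',\theta')$ we have $\langle\lambda_j,G(x',\theta')-G(x,\theta)\rangle\le0$. Taylor's formula for $\mathcal L$ and Young's inequality now give an integer $n$ such that
$$J(x',\theta')-J(x,\theta)\ge\hat q_j\cdot\Delta\theta-\tfrac12|P\Delta x|^2-n|\Delta\theta|^2$$
for all feasible $(x',\theta')$ within distance $1/n$ of $(x,\theta)$.

Group the pairs according to $P$, $n$ and a rational tuple $q$ with $|q_j-\hat q_j|\le\rho(q)/8$. By separability, split each group into countably many sets of diameter less than $\min\{1/n,\rho(q)/(8n)\}$. On each set, (3) holds with $s=Px$ and $v=J(x,\theta)$. Apply Lemma 2.3. □

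## 4. Conclusions

For regular quadratic programs with arbitrarily many linear constraints, the Morse index determines how large the set of parameters violating the min–max formula can be. Up to index two, the formula holds almost everywhere in every affine family, without assumption (A). From index three on it can fail throughout an interval, where the optimal value need have no regularity beyond Lipschitz continuity. For the bound-constrained problems (8), the corresponding transition lies between ranks three and four.
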